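# Limits of Feature Selection in Nonlinear SVMs via Submodular Optimization: Lower Bounds with Three Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard limit on the number of features makes a nonlinear Support Vector Machine (SVM) easier to interpret, but turns training into a mixed-integer problem. D'Onofrio, Faenza and Palagi showed that the binary subproblem has a supermodular objective for polynomial kernels. On this fact they built ACSO, an algorithm that alternates SVM training with greedy selection. We study the limits of this approach. We first characterize the kernels for which the subproblem is always supermodular. With at least two features, the only orthogonally invariant ones are, up to centering, the dot-product kernels. Our main result concerns ACSO in exact arithmetic, with any fixed polynomial kernel of degree at least two and positive offset. For a budget of $B\ge2$ out of $n\ge 3B-1$ features, we construct three training samples and an initial subset on which it makes at least $\lfloor (n-B-1)/(B-1)\rfloor^{B-1}$ iterations. This is $\binom nB^{1-o(1)}$ when $B\to\infty$ and $B=o(n)$, nearly matching complete enumeration. Deciding whether ACSO returns an optimal solution is PSPACE-complete, again with three samples. With two samples, or with a linear kernel and any fixed number of samples, the number of iterations is polynomial.

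## 1 Introduction

A classifier that uses few input variables is easier to inspect and cheaper to deploy. Embedded *feature selection* therefore chooses the variables and trains the classifier in a single optimization problem. For nonlinear SVMs this problem is difficult, because the selected features interact inside the kernel.

D'Onofrio, Faenza and Palagi [1] place a cardinality constraint on the features in the SVM dual. They prove that, for polynomial kernels and fixed dual variables, the objective is a monotone supermodular function of the selected set. Their *Alternating Convex-Submodular Optimization* (ACSO) scheme exploits this by alternating a convex step with a greedy step. In their experiments, an enhanced version takes seconds and usually finds optima whose certification requires enumerating all $\binom nB$ subsets.

In this paper we ask two questions. For which kernels does the supermodular structure exist? When it exists, does it make the alternating scheme provably faster than enumeration? Datasets with three samples answer both.

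### 1.1 Related work

Earlier approaches to feature selection in nonlinear SVMs include recursive feature elimination [2] and the minimization of generalization bounds [3]. Related mixed-integer models arise in kernel two-sample testing [4]. In [1], the greedy guarantee of [5] applies to each binary subproblem separately, and no bound on the number of iterations is given. We know of no later analysis of this number. The same paper shows by an example that the Gaussian subproblem need not be supermodular, and proposes Gaussian kernels as a direction for future work.

Superpolynomial lower bounds are known for the $k$-means method [6, 7] and for the SVM regularization path [8]. In these constructions the number of samples grows, whereas we keep it equal to three. PSPACE-completeness of predicting a local search goes back to [9], and was proved for the $k$-means method in [10].

We borrow several ideas. Counters and machine simulations are standard in the line of work just cited. Karloff and Ruzzo [11] showed that repeated reduction of a single integer can carry out general computation. The view of the SVM dual as a distance problem is classical [12]. Our characterization of kernels draws on orthogonal anchored decompositions [13] and on positive definite functions on semilattices [14].

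### 1.2 Contribution

We first give a necessary and sufficient condition on the kernel for the binary subproblem to be supermodular for all data and all feasible dual variables (Theorem 1). With at least two features, it excludes every non-constant radial kernel.

We then fix a polynomial kernel of degree at least two and positive offset, and work in exact arithmetic. We show that three samples suffice to program ACSO. One dual variable stores an integer, the greedy step reads its digits, and the SVM step writes the next integer. For suitable initial subsets, this has three consequences.

- The worst-case number of iterations is $\binom nB^{1-o(1)}$ for $B\to\infty$ with $B=o(n)$. It is $\Omega(n^{B-1})$ for fixed $B\geq 2$, and $2^{\Omega(n)}$ for $n=3B-1$ (Theorem 2).
- Deciding whether ACSO returns an optimal solution is PSPACE-complete (Theorem 3).
- Exponentially long runs persist if the binary subproblem is solved exactly, or if the tabu list and a solution pool of any fixed size are added (Theorem 4).

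The number of samples and the degree are the smallest possible. The bit length of the data in Theorem 2 is optimal up to a constant factor.

Section 2 recalls the model and the algorithms. Section 3 characterizes the kernels, Section 4 presents the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2 Embedded feature selection and the alternating scheme

### 2.1 The mixed-integer formulation

Consider samples $(x^i,y^i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]$, a kernel $k(x,z)=\langle\phi(x),\phi(z)\rangle$, and $C>0$. For $S\subseteq[n]$, let $x_S$ be $x$ with the coordinates outside $S$ set to zero. Define

$$\Delta=\Big\{\alpha\in[0,C]^m:\sum_i y^i\alpha_i=0\Big\},\qquad F_\alpha(S)=\sum_{i,h}\alpha_i\alpha_hy^iy^h\,k(x^i_S,x^h_S).$$

The model of [1] is

$$\min_{|S|=B}\operatorname{val}(S),\qquad \operatorname{val}(S)=\min_{\alpha\in\Delta}\Big(\tfrac12F_\alpha(S)-\sum_i\alpha_i\Big).\tag{1}$$

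By duality, $-\operatorname{val}(S)$ is the optimal primal SVM cost, so (1) prefers subsets on which that cost is large. We analyze the model as formulated.

### 2.2 The algorithms

For fixed $\alpha$, the *greedy step* starts from $[n]$ and makes $n-B$ deletions, each leaving the smallest possible value of $F_\alpha$. This is the (lazy) greedy algorithm applied to the function $R\mapsto F_\alpha([n])-F_\alpha([n]\setminus R)$ of [1]. We consider the three schemes discussed there.

- **ACSO.** Take an optimal $\alpha$ for the current subset $S$, and let $S'$ be the result of the greedy step. If $\operatorname{val}(S')<\operatorname{val}(S)$, move to $S'$ and call the iteration *improving*. Otherwise return $S$.
- **Exact alternation.** Proceed in the same way, but let $S'$ minimize $F_\alpha$ over all $B$-subsets.
- **ACSO\*.** Follow the greedy step by a best-improvement single-swap search on $F_\alpha$, with $\alpha$ fixed. The *pool* consists of the $P$ best subsets evaluated in this search. Pool members not seen in an earlier pool are trained and added to a list. The best member of the list is removed and becomes the current subset. Stop after a prescribed number of consecutive iterations that do not improve the best value.

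All computations are exact. Our lower bounds hold for every way of breaking ties and of choosing an optimal $\alpha$. For upper bounds, including membership in PSPACE, ties are broken by index and $\alpha$ is computed by a fixed polynomial-time algorithm.

## 3 Kernels with a supermodular subproblem

Since $\sum_iy^i\alpha_i=0$, the function $F_\alpha$ does not change if $k$ is replaced by the *centered* kernel

$$k_0(x,z)=k(x,z)-k(x,0)-k(0,z)+k(0,0).$$

The following result, proved in Appendix A.1, gives the exact scope of Proposition 1 of [1].

**Theorem 1.** *For a kernel $k$ on $\mathbb R^n$, the following are equivalent.*

- *(a) $F_\alpha$ is supermodular for every dataset and every $\alpha\in\Delta$.*
- *(b) $F_\alpha$ is monotone non-decreasing for every three-sample dataset and every $\alpha\in\Delta$.*
- *(c) $k_0(x_S,z)=k_0(x_S,z_S)$ for all $x,z\in\mathbb R^n$ and $S\subseteq[n]$.*

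*Let $n\ge2$. If $k(Ox,Oz)=k(x,z)$ for all orthogonal matrices $O$, these conditions hold if and only if $k_0(x,z)$ is a function of $x^Tz$. They fail for every non-constant kernel that depends only on $\|x-z\|$.*

The theorem concerns $F_\alpha$ itself. It does not rule out surrogates that agree with $F_\alpha$ only on subsets of size $B$.

## 4 Lower bounds for polynomial kernels

Unless stated otherwise, we fix the kernel $k(x,z)=\psi(x^Tz)$, where $\psi(s)=(c+\gamma s)^d$, $d\ge2$ is an integer, and $c,\gamma>0$ are rational. Constants may depend on $c,\gamma,d$.

### 4.1 A quadratic model on three samples

A *weight system* consists of integers $1\le b<N$, an integer $T$, and integers $p_j,w_j$ for the *items* $j\in[N]$. For $U\subseteq[N]$, write $p(U)=\sum_{j\in U}p_j$ and set

$$V(U)=\sum_{j\in U}\big(w_j+|U|\,p_j^2\big),\qquad \Phi(t,U)=(t-p(U))^2+V(U).$$

We represent such a system with $n=N+b+1$ features: the $N$ items, one *anchor*, and $b$ *goal* features. The budget is $B=b+1$. Let $\widehat U$ be $U$ together with the anchor, and let $G$ consist of the anchor and the goal features.

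The next proposition, proved in Appendix A.2, says that the alternation follows $\Phi$ until $t$ exceeds $T$, and then jumps to $G$.

**Proposition 1.** *Let a weight system and $M\ge1$ be given. Let the integer $W\ge2$ bound $M$, $N$, $|T|$ and all $|p_j|,|w_j|$. In time polynomial in $N$ and $\log W$, one can construct a three-sample dataset with the following properties for every $C>0$. Its entries are rationals with $O(\log W)$ bits over a common denominator.*

- *(i) $G$ is the unique optimal subset in (1). If $C$ is large enough, then $\operatorname{val}(G)\le M\operatorname{val}(S)<0$ for every other $B$-subset $S$.*
- *(ii) If $|U|=|U'|=b$ and $V(U')<V(U)$, then $\operatorname{val}(\widehat{U'})<\operatorname{val}(\widehat U)$.*

*Moreover, let $|U_0|=b$, let $\alpha$ be optimal for $\widehat{U_0}$, and put $t_0=p(U_0)$.*

- *(iii) If $|U|=|U'|$ and $\Phi(t_0,U')<\Phi(t_0,U)$, then $F_\alpha(\widehat{U'})<F_\alpha(\widehat U)$.*
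- *(iv) If $t_0\le T$, the greedy step deletes all goal features first and then only items. In this case every $B$-subset of the form $\widehat U$ has smaller $F_\alpha$ than every $B$-subset not of this form. If $t_0>T$, the greedy step returns $G$, which is the unique minimizer of $F_\alpha$ among $B$-subsets.*

### 4.2 Programming the greedy step

A *program* consists of an integer $\pi_0$ and $b$ *stages*. Each stage is a nonempty increasing list of integer *breakpoints*, and each breakpoint has a positive integer *jump*. We number the breakpoints $1,\dots,J$, stage after stage, and write $\theta_s$ and $\delta_s$ for the $s$-th breakpoint and its jump.

On an integer input $\xi$, set $r_0=\xi$. Stage $i$ *passes* those of its breakpoints that are at most $r_{i-1}$. The residual $r_i$ is $r_{i-1}$ minus the sum of their jumps. The *output* and the *height* are

$$\pi(\xi)=\pi_0+\sum_{s\text{ passed}}\delta_s=\pi_0+\xi-r_b,\qquad \Psi(\xi)=\sum_{s\text{ passed}}(J+1-s)\,\delta_s .$$

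To execute a program, we give all items nearly the same large weight. The number of remaining items then acts as a clock, and the $s$-th deletion is a choice between two prescribed items. That choice tests the $s$-th breakpoint. The details are in Appendix A.3.

**Proposition 2.** *Let a program be given, and let the integer $X\ge2$ bound $J$, $|\pi_0|$ and all $|\theta_s|,\delta_s$. One can construct in polynomial time a weight system with $N=J+b+1$ items and numbers bounded by a polynomial in $X$. For each integer $0\le\xi\le X$ it has a set $U_\xi$ of $b$ items such that:*

- *(a) $p(U_\xi)=T-\pi(\xi)$;*
- *(b) greedy deletion for $\Phi(T-\xi,\cdot)$, from $[N]$ down to $b$ items, returns $U_\xi$, and each deletion is the unique best one;*
- *(c) $\Psi(\xi')<\Psi(\xi)$ implies $V(U_{\xi'})<V(U_\xi)$.*

Propositions 1 and 2 together give the following.

**Observation 1.** *The resulting dataset has $n=J+2b+2$ features. Suppose that ACSO is at $\widehat{U_\xi}$, and let $\xi'=\pi(\xi)$. If $\xi'<0$, it moves to $G$. If $0\le\xi'\le X$, the greedy step returns $\widehat{U_{\xi'}}$, and the iteration is improving whenever $\Psi(\xi')<\Psi(\xi)$.*

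### 4.3 The complexity of the alternating scheme

Our main results follow by choosing suitable programs and weight systems. They are proved in Appendices A.4 and A.5.

**Theorem 2.** *Let $B\ge2$, $n\ge3B-1$ and $M\ge1$. There are a three-sample dataset with $n$ features and an initial subset from which, for every $C>0$, ACSO makes*

$$Q\ \ge\ \Big\lfloor\frac{n-B-1}{B-1}\Big\rfloor^{B-1}$$

*improving iterations. The entries have $O(\log(QM))$ bits. The last improving iteration reaches the unique optimal subset $G$. If $C$ is large enough, every earlier subset $S$ satisfies $\operatorname{val}(G)\le M\operatorname{val}(S)<0$.*

For large $C$, interrupting the run at any earlier point therefore loses a factor of at least $M$ in the objective.

**Theorem 3.** *For every fixed rational $C>0$, the following problem is PSPACE-complete: given a rational three-sample dataset, a budget and an initial subset, decide whether ACSO returns an optimal solution of (1).*

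**Theorem 4.** *For every $C>0$, the following hold for suitable three-sample datasets and initial subsets.*

- *(a) For $B\ge2$ and $n\ge3B-1$, exact alternation makes at least $\lfloor(n-B)/(B-1)\rfloor^{B-1}$ improving iterations.*
- *(b) For $P,\ell\ge1$, $n=8\ell+2P+5$ and $B=2\ell+3$, ACSO\* with pool size $P$ makes $2^\ell$ consecutive improving iterations.*

**Remark 1.** The deterministic initialization of [1], called *$\alpha$-start*, trains on all features and then applies the greedy step. With one additional feature, it produces the initial subsets used in Theorems 2 and 3.

**Remark 2.** For homogeneous kernels ($c=0$, $d\ge2$), Theorem 3 and a lower bound of $2^{\Omega(n)}$ iterations for ACSO still hold.

Both remarks are proved in Appendix A.6.

### 4.4 Upper bounds

Improving iterations reach distinct subsets, so there are fewer than $\binom nB\le(en/B)^B$ of them. Hence the exponent in Theorem 2 is asymptotically optimal when $B\to\infty$ and $B=o(n)$. The next proposition, proved in Appendix A.7, covers the other parameters.

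**Proposition 3.** *The number of improving iterations of ACSO is:*

- *(a) at most $1$ if $m=2$;*
- *(b) $O(n^{2m})$ if $d=1$ and $m$ is fixed;*
- *(c) at most $(2B\cdot4^{s}+1)^6$ if $m=3$ and the entries are $s$-bit integers over a common denominator.*

In Theorem 2 we have $Q\ge2^{B-1}$. By (c), any three-sample instance with that budget and $Q$ iterations needs $\Omega(\log Q)$ bits. This matches our construction with $M=1$.

## 5 Conclusion

Among orthogonally invariant kernels, the supermodularity found in [1] extends to the dot-product kernels and, up to centering, to no others. For nonlinear polynomial kernels it makes each iteration cheap, but it does not make the iterations few. With three samples, ACSO can visit $\binom nB^{1-o(1)}$ subsets for growing sublinear budgets, and it can simulate any polynomial-space computation.

Our instances consist of nearly coincident samples and rely on exact arithmetic, so they do not conflict with the experiments of [1]. A smoothed analysis might explain those experiments. It also remains open whether the worst case for fixed $B$ is closer to $n^{B-1}$ or to $n^B$, and whether three samples can force long runs when the greedy step is used with a Gaussian kernel.

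## References

1. F. D'Onofrio, Y. Faenza, L. Palagi. Feature selection in nonlinear SVMs via local search and submodular optimization. arXiv:2507.23711, 2025.
2. I. Guyon, J. Weston, S. Barnhill, V. Vapnik. Gene selection for cancer classification using support vector machines. *Machine Learning* 46, 2002.
3. J. Weston, S. Mukherjee, O. Chapelle, M. Pontil, T. Poggio, V. Vapnik. Feature selection for SVMs. *NIPS*, 2000.
4. J. Wang, S. S. Dey, Y. Xie. Variable selection for kernel two-sample tests. arXiv:2302.07415, 2023.
5. G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.
6. D. Arthur, S. Vassilvitskii. How slow is the $k$-means method? *SoCG*, 2006.
7. A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45, 2011.
8. B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3, 2012.
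9. C. H. Papadimitriou, A. A. Schäffer, M. Yannakakis. On the complexity of local search. *STOC*, 1990.
10. T. Roughgarden, J. R. Wang. The complexity of the $k$-means method. *ESA*, 2016.
11. H. J. Karloff, W. L. Ruzzo. The iterated mod problem. *Information and Computation* 80, 1989.
12. K. P. Bennett, E. J. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.
13. F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, H. Woźniakowski. On decompositions of multivariate functions. *Mathematics of Computation* 79, 2010.
14. C. Berg, J. P. R. Christensen, P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.
15. H. Edelsbrunner. *Algorithms in Combinatorial Geometry*. Springer, 1987.

## A Appendix

### A.1 Proof of Theorem 1

Let $\phi_0=\phi-\phi(0)$, which is a feature map of $k_0$. Put $v(S)=\sum_i\alpha_iy^i\phi_0(x^i_S)$ and $F=F_\alpha$. Then $F(S)=\|v(S)\|^2$ and $F(\emptyset)=0$.

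*(a) implies (b).* For $e\notin S$, supermodularity gives $F(S\cup\{e\})-F(S)\ge F(\{e\})\ge0$.

*(b) implies (c).* Take the samples $x_S,z,0$. For any real $\sigma$, we can choose labels and $\alpha\in\Delta$ so that $(\alpha_iy^i)_i$ is a positive multiple of $(\sigma,1,-1-\sigma)$. Up to a positive factor, $F([n])-F(S)$ then equals

$$2\sigma\big(k_0(x_S,z)-k_0(x_S,z_S)\big)+k_0(z,z)-k_0(z_S,z_S).$$

This is nonnegative for all $\sigma$, so the coefficient of $\sigma$ vanishes.

*(c) implies (a).* Applying (c) in each argument gives $k_0(x_S,z_{S'})=k_0(x_{S\cap S'},z_{S\cap S'})$. Hence $\langle v(S),v(S')\rangle=F(S\cap S')$ for all $S,S'$. It follows that

$$u=v(S\cup S')-v(S)-v(S')+v(S\cap S')$$

is orthogonal to $v(S)$, $v(S')$ and $v(S\cap S')$. Therefore

$$0\le\|u\|^2=\langle u,v(S\cup S')\rangle=F(S\cup S')-F(S)-F(S')+F(S\cap S').$$

*Invariant kernels.* A function of $x^Tz$ clearly satisfies (c). Conversely, assume (c) and orthogonal invariance, and define $g(r,s)=k_0(re_1,(s/r)e_1)$ for $r>0$. Rotating $x\ne0$ to the first axis and using (c) with $S=\{1\}$ gives $k_0(x,z)=g(\|x\|,x^Tz)$.

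If $rr'\ge|s|$, there are vectors of norms $r,r'$ with inner product $s$, because $n\ge2$. Symmetry of $k_0$ then gives $g(r,s)=g(r',s)$. Comparing any two radii with a large third one shows that $g$ does not depend on $r$. The case $x=0$ is consistent, since $g(r,0)=0$.

*Radial kernels.* Let $k(x,z)=f(\|x-z\|^2)$ satisfy (c). Taking $x=\sqrt r\,e_1$, $z=\sqrt{r'}\,e_2$ and $S=\{1\}$ gives $f(r+r')-f(r)-f(r')+f(0)=0$. Thus $f-f(0)$ is additive on $[0,\infty)$. It is bounded by the Cauchy–Schwarz inequality, so it is zero. ∎

### A.2 Proof of Proposition 1

We use one sample $x^0$ with label $-1$ and two samples $x^+,x^-$ with label $+1$. We first eliminate the role of $C$.

**Observation 2.** *The feasible dual vectors are $\alpha=\tau(1,\lambda,1-\lambda)$ with $\tau\in[0,C]$ and $\lambda\in[0,1]$. For these, $F_\alpha(S)=\tau^2D(\lambda,S)$, where*

$$D(\lambda,S)=\|\lambda\phi(x^+_S)+(1-\lambda)\phi(x^-_S)-\phi(x^0_S)\|^2.$$

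*The objective $\frac12\tau^2D-2\tau$ is negative for small $\tau>0$. Hence every optimal $\alpha$ has $\tau>0$ and a value of $\lambda$ that minimizes $D(\cdot,S)$. Moreover, $\operatorname{val}(S)$ is a strictly increasing function of $D^*(S)=\min_\lambda D(\lambda,S)$.*

**Construction.** Let $\varepsilon>0$ be small. We write $O^*(\cdot)$ to hide factors bounded by a power of $W$ that depends only on the kernel. All comparisons below hold once $1/\varepsilon$ is a sufficiently large constant power of $W$, and we fix $\varepsilon$ in this way.

Let $\mu=\psi''(0)/\psi'(0)>0$, and let $\rho$ be an integer multiple of $\varepsilon$ with $\mu\rho^2=1+O(\varepsilon)$. For $t\in I=[-2/\varepsilon,2/\varepsilon]$, define $u,z(t)\in\mathbb R^n$ as follows.

| feature $j$ | $u_j$ | $z_j(t)$ |
|---|---|---|
| anchor | $0$ | $\varepsilon^2t$ |
| item | $\rho\varepsilon^2p_j$ | $1+\varepsilon^4(w_j/2-p_jt)$ |
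| goal | $0$ | $1+\varepsilon(T+\frac12-t)$ |

With $\eta=\varepsilon^5$, the samples are

$$x^0=u,\qquad x^\pm=u+\eta\,z(\pm2/\varepsilon).$$

Their entries are integer multiples of $\varepsilon^9/2$ of absolute value at most $1$, which gives the bit bound. We identify $\lambda$ with $t=(2\lambda-1)\,2/\varepsilon\in I$. Since $z$ is affine, $\lambda x^++(1-\lambda)x^-=u+\eta z(t)$.

**Expansion.** We have $D=\sum_{i,h}a_ia_h\psi\big((x^i_S)^Tx^h_S\big)$ with $a=(-1,\lambda,1-\lambda)$. Expand this polynomial in $\eta$. As $\sum_ia_i=0$, all terms that depend on at most one of the indices $i,h$ cancel. The entries of $u$ and $z=z(t)$ are $O^*(1)$, so

$$D=\eta^2\Big(\psi'(\|u_S\|^2)\,\|z_S\|^2+\psi''(\|u_S\|^2)\,(u_S^Tz_S)^2\Big)+O^*(\eta^3).$$

Put $E(t,S)=D/(\eta^2\psi'(0))$. Since $\|u\|=O^*(\varepsilon^2)$,

$$E(t,S)=\|z_S\|^2+\mu\big(\|u_S\|^2\|z_S\|^2+(u_S^Tz_S)^2\big)+O^*(\varepsilon^5).\tag{2}$$

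In particular, uniformly in $t\in I$ and $S$,

$$E(t,S)=\sum_{j\in S}z_j(t)^2+O^*(\varepsilon^4).\tag{3}$$

Now take $S=\widehat U$. Every item has $z_j=1+O^*(\varepsilon^3)$ on $I$, so

$$\|z_S\|^2=|U|+\varepsilon^4\Big(t^2-2t\,p(U)+\sum_{j\in U}w_j\Big)+O^*(\varepsilon^6)=|U|+O^*(\varepsilon^2).$$

Also $u_S^Tz_S=\rho\varepsilon^2\big(p(U)+O^*(\varepsilon^3)\big)$. Substituting in (2) gives, uniformly in $t\in I$,

$$E(t,\widehat U)=|U|+\varepsilon^4\big(\Phi(t,U)+O^*(\varepsilon)\big).\tag{4}$$

**Property (i).** At $t=T+\frac12+1/\varepsilon\in I$ the goal coordinates vanish, so $E(t,G)=O^*(\varepsilon^2)$ by (3). Every other $B$-subset contains an item, and so has $E\ge\frac12$ on all of $I$.

Let $D_0>0$ be the least value of $D^*$ on these other subsets. Then $D^*(G)<D_0/M$, so $G$ is the unique optimum. Every other subset has $\operatorname{val}(S)\ge-2/D_0$. If $C\ge2M/D_0$, the choice $\tau=2M/D_0$ gives $\operatorname{val}(G)\le-2M/D_0\le M\operatorname{val}(S)$.

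**Property (ii).** The minimum of $\Phi(\cdot,U)$ on $I$ is the integer $V(U)$, attained at $p(U)$. The claim follows from (4) and Observation 2.

**Property (iii).** By (4), an optimal $t$ for $\widehat{U_0}$ satisfies $(t-t_0)^2=O^*(\varepsilon)$. Hence $\Phi(t,U)=\Phi(t_0,U)+O^*(\sqrt\varepsilon)$ for all $U$. The values $\Phi(t_0,U)$ are integers, so (4) preserves strict inequalities between sets of equal size.

**Property (iv).** At this $t$, the value $z_j^2$ is $O^*(\varepsilon^4)$ for the anchor and $1+O^*(\varepsilon^4)$ for an item. For a goal feature it is

$$1+2\varepsilon\big(T+\tfrac12-t_0\big)+O^*(\varepsilon^{3/2}).$$

The three types are therefore ordered as anchor $<$ item $<$ goal if $t_0\le T$, and as anchor $<$ goal $<$ item if $t_0>T$. The gaps are at least $\varepsilon/2$, which dominates the error in (3). So each of the $n-B=N$ greedy deletions removes a feature of the highest remaining type. For the same reason, the best $B$-subsets are those made of the anchor and $b$ features of the middle type. ∎

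### A.3 Proof of Proposition 2

We use a large integer $L$. In this proof, $O(1)$ denotes a quantity bounded by a polynomial in $X$, independently of $L$. A value of $L$ polynomial in $X$ therefore suffices for all comparisons. Let $K=N-b=J+1$ be the number of deletions.

**Construction.** A stage with $q-1$ breakpoints receives $q$ consecutive items. Its breakpoints are placed, in order, between neighboring items. The stages are laid out in order, and the last item $N$ belongs to no stage. Thus breakpoint $s$, if it belongs to stage $i$, lies between items $s+i-1$ and $s+i$.

For $j<N$, define a time $\kappa_j$ and a gap $g_j$.

- If breakpoint $s$ lies between $j$ and $j+1$, set $\kappa_j=s$ and $g_j=\delta_s$.
- Otherwise $j$ is the last item of its stage. Set $\kappa_j=\kappa_{j-1}+\frac12$ and $g_j=2$.

The times increase strictly, and $\kappa_{N-1}=J+\frac12<K$. Put $p_N=L$ and $p_j=p_{j+1}+g_j$, so that $p_j=L+O(1)$. Let $f_i$ be the first item of stage $i$, and set

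$$T=\pi_0+\sum_{i=1}^bp_{f_i}=bL+O(1).$$

The breakpoints passed in a stage form an initial segment of its list. From each stage, $U_\xi$ takes the item just after the last passed breakpoint, or the first item if none is passed. This gives (a).

If $\kappa_j=s$ is an integer and $j$ is in stage $i$, let

$$R_j=\sum_{i'<i}p_{f_{i'}}+\sum_{j'\ge j}p_{j'}-T+\theta_s-\tfrac12 .$$

The two sums have $N-s+1$ terms in total. If $\kappa_j$ is not an integer, let $R_j=(K+1-\kappa_j)L$. In both cases $R_j=(K+1-\kappa_j)L+O(1)$. Finally, define the integers

$$w_N=0,\qquad w_j=w_{j+1}-g_j\Big(2R_j+(N-\kappa_j-1)(p_j+p_{j+1})\Big).\tag{5}$$

**Property (b).** Let $t=T-\xi$, and let $U$ be the set before the $s$-th deletion. Then $|U|=N-s+1$, and $R:=p(U)-t$ equals $(K+1-s)L+O(1)$. Up to a term independent of $j$, the value $\Phi(t,U\setminus\{j\})$ is $-\Gamma_j$, where

$$\Gamma_j=2Rp_j+(N-s-1)p_j^2+w_j.\tag{6}$$

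So the item of $U$ with the largest $\Gamma_j$ is deleted. We use (6) to define $\Gamma_j$ for all $j\in[N]$. By (5),

$$\Gamma_j-\Gamma_{j+1}=g_j\Big(2(R-R_j)+(\kappa_j-s)(p_j+p_{j+1})\Big)=4Lg_j(\kappa_j-s)+O(1).\tag{7}$$

This difference is at most $-L$ if $\kappa_j<s$, at least $L$ if $\kappa_j>s$, and $O(1)$ if $\kappa_j=s$. Hence, for $s\le J$, the two items next to breakpoint $s$ have larger $\Gamma$ than all others. For $s=K$, item $N$ has the largest value.

We argue by induction on $s\le J$. Let $j$ and $j+1$ be the left and right items of breakpoint $s$, which belongs to stage $i$. Earlier deletions removed only items up to $j$. So $j+1$ is present, and the $s$-th deletion removes $j$ or $j+1$.

Once a deletion removes its right item, each later deletion of that stage finds its left item missing and also removes its right item. Thus $j$ is present exactly when all earlier deletions of the stage removed their left items. In that case $U$ consists of $j,\dots,N$ and the items of $U_\xi$ from earlier stages. Therefore

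$$R-R_j=r_{i-1}-\theta_s+\tfrac12 .$$

By (7), $\Gamma_j>\Gamma_{j+1}$ if breakpoint $s$ is passed, and $\Gamma_j<\Gamma_{j+1}$ otherwise. The stage thus keeps the left item of its first breakpoint that is not passed, or its last item if all are passed. This is its item in $U_\xi$. The final deletion removes $N$, which proves (b).

**Property (c).** If $\kappa_j=s$ is an integer, then (5) gives

$$\begin{aligned}(w_{j+1}+bp_{j+1}^2)-(w_j+bp_j^2)&=\delta_s\big(2R_j+(K-s-1)(p_j+p_{j+1})\big)\\&=4L(K-s)\delta_s+O(1).\end{aligned}$$

Summing over the passed breakpoints yields

$$V(U_\xi)=V(\{f_1,\dots,f_b\})+4L\,\Psi(\xi)+O(1).$$

Since $\Psi$ takes integer values, (c) follows. ∎

### A.4 Proofs of Theorem 2 and Theorem 3

Both proofs use a *counter* with radices $q_1,\dots,q_\ell\ge2$ and integer unit $Y\ge1$. Put $Y_i=Yq_{i+1}\cdots q_\ell$. Stage $i$ of the counter has the breakpoints $Y_i,2Y_i,\dots,(q_i-1)Y_i$, each with jump $Y_i$.

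**Observation 3.** *Suppose a program begins with this counter. Let $\xi=hY+r$, where $0\le h<q_1\cdots q_\ell$ and $0\le r<Y$. The residual after the counter is $r$. If $h\geq 1$ is decreased by one, the contribution of the counter to $\Psi$ drops by at least $Y$.*

Indeed, the number of breakpoints passed in stage $i$ is the $i$-th mixed-radix digit of $h$. When $h$ decreases by one, some stage $i$ loses one passed breakpoint $s$, and the later counter stages gain all of theirs. The gained jumps sum to $Y_i-Y$, and their coefficients in $\Psi$ are smaller than $J+1-s$. So the drop is at least $(J+1-s)Y\ge Y$.

**Proof of Theorem 2.** Let $b=B-1$. Choose $q_1,\dots,q_b$ as equal as possible with sum $n-B-1$. They are at least $2$ because $n\ge3B-1$. Take the program consisting of this counter with $Y=1$ and $\pi_0=-1$. It has $J=n-2B$ breakpoints, so the dataset has $J+2b+2=n$ features.

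Put $X=Q=q_1\cdots q_b$. On $\{0,\dots,Q-1\}$ we have $\pi(\xi)=\xi-1$, and $\Psi$ is strictly increasing. By Observation 1, ACSO started at $\widehat{U_{Q-1}}$ visits

$$\widehat{U_{Q-1}},\ \widehat{U_{Q-2}},\ \dots,\ \widehat{U_0},\ G.$$

The remaining claims follow from Proposition 1, with $W$ polynomial in $QM$. ∎

**Proof of Theorem 3.** Simulating ACSO and enumerating all $B$-subsets both take polynomial space. It remains to prove hardness.

*Encoding.* Take a deterministic one-tape machine that decides a PSPACE-complete language. On the given input it uses only the cells $0,\dots,\ell-1$, where $\ell$ is polynomial in the input length.

Number the tape symbols from $0$ and the states from $1$. Encode a cell by the digit

$$\text{symbol}+(\text{alphabet size})\cdot\text{state},$$

with state $0$ if the head is elsewhere. Let $A$ be the number of possible digits. A configuration is then an integer $y=\sum_jy_jA^j<A^\ell$. No configuration repeats, so the machine halts within $A^\ell-1$ steps.

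One step changes $y$ by an amount $e(j,a)$ that depends only on the head position $j$ and the digit $a=y_j$ there. We have $|e(j,a)|<A^\ell$. Set $e(j,a)=0$ for halting states, and for moves that would leave the tape, which never occur.

Let $Z=\ell A$, and let $Y>ZA^\ell$ be an integer fixed below. The integer $\xi=hY+Zy$ represents a counter value $h$ and a configuration $y$. To each pair $(j,a)$ whose digit contains the head, assign the *increment* $0$ if the state is rejecting, and $-Y+Ze(j,a)$ otherwise.

Let $\iota_0<\dots<\iota_q=0$ be the distinct increments, where $1\le q<Z$. Let $\operatorname{tag}(j,a)$ be the index of the increment of $(j,a)$. Put $\operatorname{tag}(j,a)=0$ if $a$ does not contain the head, in particular if $a=0$. The tags do not depend on $Y$.

*The program.* Set $\pi_0=\iota_0$ and use the following stages.

1. A counter with $\ell$ radices equal to $A$ and unit $Y$. It leaves the residual $Zy$.
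2. For $j=\ell-1,\dots,0$, a stage with the breakpoints $aZA^j$, $1\le a<A$. The corresponding jumps are $ZA^j-\operatorname{tag}(j,a)+\operatorname{tag}(j,a-1)>0$.
3. A stage with the breakpoints $v=1,\dots,q$ and jumps $\iota_v-\iota_{v-1}+1$.

By induction, the stage for cell $j$ receives $Z\sum_{j'\le j}y_{j'}A^{j'}$ plus at most one nonzero tag, which is smaller than $Z$. It therefore passes $y_j$ breakpoints and subtracts $y_jZA^j-\operatorname{tag}(j,y_j)$. The last stage thus receives the tag $v$ of the scanned cell, and leaves the residual $\iota_0-\iota_v$. Consequently

$$\pi(\xi)=\xi+\iota_v .$$

So $\pi$ fixes $\xi$ if the configuration is rejecting. Otherwise it decreases the counter by one and performs one machine step, leaving an accepting configuration unchanged.

In parts 2 and 3, only the jump of the very last breakpoint depends on $Y$, and only rejecting configurations pass it. For all other configurations, these parts contribute to $\Psi$ an amount in $[0,Y_0]$, where $Y_0$ is $J$ times the sum of their other jumps. Choose $Y=1+\max(Y_0,ZA^\ell)$. By Observation 3, $\Psi$ decreases at each step between non-rejecting configurations with nonnegative counters.

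All numbers have polynomially many bits. We can therefore apply Propositions 1 and 2 in polynomial time, with a bound $X\ge A^\ell Y$.

*The run.* Start ACSO at $\widehat{U_\xi}$, where $\xi$ represents $h=A^\ell-1$ and the initial configuration. If the machine accepts, Observation 1 shows that every iteration is improving until the counter becomes negative. ACSO then moves to $G$ and returns it.

If the machine rejects, it does so while the counter is nonnegative, and the orbit of $\pi$ is constant from then on. ACSO then visits only sets of the form $\widehat U$, and none of these is optimal. ∎

### A.5 Proof of Theorem 4

In both parts we apply Proposition 1 with $w_j=-bp_j^2-2p_j$. For $|U|=b$ this gives

$$V(U)=-2p(U),\qquad \Phi(t,U)=(t+1-p(U))^2-2t-1.\tag{8}$$

**Part (a).** Let $b=B-1$. Choose $q_1,\dots,q_b$ as equal as possible with sum $N=n-B$, and let $Q$ be their product. For each $i$ and each $0\le a<q_i$, create an item of weight $p_j=a\,q_{i+1}\cdots q_b$. Every integer in $[0,Q-1]$ is then $p(U)$ for some set $U$ of $b$ items.

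Put $T=Q-2$ and start from a set of weight $0$. By (8) and Proposition 1, each iteration is improving and raises the weight by exactly one, until the weight is $Q-1$. The next iteration reaches $G$. There are $Q$ improving iterations in total.

**Part (b).** Let $L$ be large compared with $2^\ell$ and $P$. For each sign $\sigma=\pm1$, create the following items:

- $\ell$ *powers*, of weights $\sigma(L+2^i)$ for $0\le i<\ell$;
- $2\ell+P+1$ *fillers*, each of weight $\sigma L$.

Put $b=2\ell+2$ and $T=2^\ell-2$. Then $n=8\ell+2P+5$, and the greedy step deletes $K=4\ell+2P$ items. Start from $\ell+1$ fillers of each sign, which have total weight $0$.

We show that an iteration starting at weight $t\in[0,T]$ produces a pool consisting only of sets of weight $t+1$. By Proposition 1(iii) and (iv), it suffices to follow $\Phi(t,\cdot)$.

*The greedy step.* Formula (6) becomes

$$\Gamma_j=2(R-1)p_j+(K-s-1)p_j^2.$$

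Let $\nu$ be the number of remaining positive items minus the number of remaining negative items. Then $R=\nu L+O(1)$, where the constants are independent of $L$. For an item of weight $\sigma(L+\omega)$, we have $\Gamma_j=(2\nu\sigma+K-s-1)L^2+O(L)$. So whenever $\nu\ne0$, an item of the majority sign is deleted. The deletions thus come in pairs of opposite signs, and $\nu\sigma\ge0$ at each of them.

Among items of one sign, $\Gamma_j$ equals a common term plus $2(\nu\sigma+K-s-1)L\omega+O(1)$. For $s\le K-2$, powers are therefore deleted before fillers of the same sign. Since $K/2-1\ge\ell$, all powers are deleted. The greedy step returns $\ell+1$ fillers of each sign, and leaves $\ell+P$ fillers of each sign outside.

*The swap search.* Put $e=t+1-p(U)$, so that initially $1\le e<2^\ell$. By (8), each move chooses a neighbor with the least $|e|$. We claim that each move from $e\ne0$ to $e'$ has two properties:

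1. $|e'|<|e|/2$;
2. it brings in a power $\pm(L+2^a)$ only if $|e'|<2^a$.

Assume these hold for the earlier moves. There were then fewer than $\ell$ earlier moves, so fillers of both signs lie both inside and outside $U$. Moreover, all powers with $2^a\le|e|$ are outside $U$.

Let $2^i\le|e|<2^{i+1}$. Exchange a filler having the sign of $e$ for the power of that sign with exponent $i$. This leaves an error of absolute value $|e|-2^i<|e|/2$, which proves property 1.

Suppose that the best move brings in $\sigma(L+2^a)$ and that $|e'|\ge2^a$. Then $2^{a+1}<|e|<2^\ell$, so the power $\sigma(L+2^{a+1})$ exists and is outside $U$. Bringing in that power instead, or a filler $\sigma L$ instead, gives the two errors $e'\pm2^a$. One of them is smaller than $e'$ in absolute value, a contradiction. This proves property 2.

*The pool.* After at most $\ell$ moves, $e=0$. At that point at least one positive filler is inside $U$ and at least $P$ are outside. The search next evaluates all neighbors, and at least $P$ of them have $e=0$. Sets with $e=0$ have smaller $F_\alpha$ than all other $B$-subsets, so they fill the pool.

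These sets have weight $t+1$, whereas all previously trained sets have weight at most $t$. They are therefore new, and by Proposition 1(ii) they are better than all previously trained sets. The iteration is improving and ends at weight $t+1$.

After $2^\ell-1$ such iterations the weight exceeds $T$, and the next iteration reaches $G$. ∎

### A.6 Proofs of Remark 1 and Remark 2

**Remark 1.** Let $\widehat{U_\xi}$ be the desired initial subset, and put $t_1=T-\xi$. Write $z_g$ for the common goal coordinate in Appendix A.2. Add one feature with $u_*=0$ and

$$z_*(t)=2+\tfrac12b\,\varepsilon\,z_g(t_1)\,(t-t_1).$$

Formula (3) still holds. The quadratic $bz_g^2+z_*^2$ has its minimum at $t_1$, and its leading coefficient is at least $\varepsilon^2$. The items and the anchor together contribute $N+\varepsilon^4(t-p([N]))^2+O^*(\varepsilon^4)$ to (3). With all features selected, we obtain

$$E(t,\cdot)-E(t_1,\cdot)\ge\varepsilon^2(t-t_1)^2-O^*(\varepsilon^4).$$

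Training on all features therefore gives $t=t_1+O^*(\varepsilon)$.

Whenever $t=O^*(1)$, we have $z_*^2=4+O^*(\varepsilon)$. The greedy step then deletes the new feature first and continues as before. Hence $\alpha$-start returns $\widehat{U_\xi}$, and the run from there is unchanged.

It remains to check Proposition 1(i) for subsets containing the new feature but no item. If $b\ge2$, such a subset also contains a goal feature, and $\max(z_g,z_*)\ge1-O^*(\varepsilon)$ on $I$. If $b=1$, then $z_*\ge1-O^*(\varepsilon)$ on $I$. In both cases $E\ge\frac12$, as required. ∎

**Remark 2.** Build the $n$-feature dataset for the kernel $(\gamma+\gamma x^Tz)^d$. Let $a=\lceil\sqrt{2dn}\,\rceil$. Append $a^2=O(n)$ features equal to $1/a$ in all three samples. Raise the budget by $a^2$ and include these features in the initial subset. As long as they are all selected, the homogeneous kernel $(\gamma x^Tz)^d$ takes the original kernel values.

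If $r\le n$ of them are omitted, the offset becomes $\gamma(1-r/a^2)$. Formula (3) then holds with its sum multiplied by

$$(1-r/a^2)^{d-1}\ge1-r/(2n).$$

For $t=O^*(1)$, deleting a new feature thus lowers $E$ by at most $\frac12+O^*(\varepsilon)$. Deleting an item lowers it by $1-O^*(\varepsilon)$. So no new feature is deleted before $G$ is reached, and the run is unchanged.

Every feasible subset other than $G$ with all the new features contains an item and omits at most $n$ new features. It therefore has $E\ge\frac13$ on $I$, so the optimum is also unchanged. ∎

### A.7 Proof of Proposition 3

(a) If the two labels agree, then $\Delta=\{0\}$ and no iteration is improving. Otherwise every optimal $\alpha$ is a positive multiple of $(1,1)$. The greedy step then returns the same subset in every iteration.

(b) For $d=1$, we have $F_\alpha(S)=\gamma\sum_{j\in S}v_j^2$, where $v_j=\sum_i\alpha_iy^ix^i_j$. The result of the greedy step is determined by the signs of the $n(n-1)$ linear forms $v_j\pm v_{j'}$, $j<j'$, in $\alpha$. For fixed $m$, an arrangement of $H$ hyperplanes in $\mathbb R^m$ has $O(H^m)$ faces [15]. So the greedy step has $O(n^{2m})$ possible results, and each is reached by at most one improving iteration.

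(c) The value $\operatorname{val}(S)$ depends only on the six inner products $(x^i_S)^Tx^h_S$. After clearing the denominator, each is an integer of absolute value at most $B\cdot4^s$. Distinct improving iterations reach distinct values, which gives the bound. ∎
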